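# On the attainable stopping regions of randomized Gauss–Markov bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stopping rules can be optimal for a Gauss–Markov diffusion with continuous coefficients that is conditioned on a terminal distribution, the prior. If the process has the bridges of a time-changed Brownian motion, every closed time–space set is a limit of optimal stopping regions, and the optimal times converge to its entry time. Under the unconditioned measure, the joint laws of the optimal time and position are then dense among those of all randomized stopping times. For every other such diffusion they are nowhere dense. The dichotomy rests on a description of all limits along sequences of priors: an arbitrary stop-loss boundary up to a deterministic time, followed by the value function of a possibly improper prior. Finally, for every such diffusion and a Baire-generic prior, each closed set is a blow-up limit of the stopping region at the horizon.

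**Keywords:** Optimal stopping; Brownian bridge; Gauss–Markov processes; random pinning point; inverse problems.

## 1 Introduction

An investor who has a model for an asset price, and her own opinion about its law at a future date, can combine the two by conditioning the model on that law. Choosing when to sell is then an Optimal Stopping Problem (OSP) for a bridge with a random pinning point. The prior depends on one variable, whereas a selling rule is a subset of time–space. One might therefore expect all optimal rules to share some structure.

Such structure is known in special cases. Shepp (1969) solved the problem for a Brownian Motion (BM) pinned at a known point. For Gaussian priors, Boyce (1970) and Föllmer (1972) found that the variance decides between a *take-profit* rule, which sells above a boundary, and a *stop-loss* rule, which sells below one. Leung et al. (2018) observed disconnected stopping regions numerically. Ekström and Vaicenavicius (2020) proved that these occur, gave a condition for a single boundary, and suggested that properties valid for all priors are rare. Azze and D'Auria (2025) replaced the BM by a Gauss–Markov Process (GMP). They obtained comparison results and, under mean reversion, a single boundary for strongly log-concave priors. They point to the unknown geometry of the boundary as the main obstacle to a general theory.

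Here we study the whole range of optimal rules as the prior varies. To our knowledge, this range had not been determined even for BM. We obtain four results.

1. If the GMP has the bridges of a time-changed BM, every closed set is a limit of optimal stopping regions, and the optimal times converge almost surely (Theorem 1). For BM, arbitrarily small smooth perturbations of the Gaussian prior suffice.
2. For any GMP, every sequence of priors has a subsequence whose stopping regions converge to a stop-loss region before some time $s_0$, and whose value functions converge after $s_0$ to that of a possibly improper prior. All such limits occur (Theorem 2).
3. The laws of the optimal time and position, computed under the unconditioned model, are dense in the case of item 1 and nowhere dense otherwise (Theorem 3). For an Ornstein–Uhlenbeck process, every continuous stop-loss boundary can be approximated, but no rule that takes profit at three fixed dates can.
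4. For any GMP and a generic prior, the stopping region contains approximate copies of all closed sets at small scales near the horizon (Theorem 4).

These are statements about limits. Exact realization fails in general (Remark 1), and we make no claim about the regularity of the boundary for a fixed prior.

The closest inverse problem is that of Kruse and Strack (2019), who implement one-sided rules exactly by adding a function of time to the payoff. Here the payoff is fixed and the regions are arbitrary. A related flexibility of the heat equation, for hot spots, was proved by Enciso et al. (2019) through Runge approximation, which we do not use. The category argument for item 4 follows the one for tangent measures of typical measures (see Sahlsten, 2015).

Section 2 sets up the problem, and Section 3 treats the Brownian case. Section 4 describes the limits for a general GMP. Section 5 proves the dichotomy, and Section 6 deals with generic priors. Two auxiliary lemmas are in the Appendix.

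## 2 Randomized Gauss–Markov bridges

### 2.1 Gauss–Markov processes

Throughout, a GMP is the solution of
$$dX_t=(\alpha(t)+\beta(t)X_t)\,dt+\zeta(t)\,dB_t,\qquad X_0=x_0,\quad t\in[0,T],\tag{1}$$
with continuous coefficients and $\zeta>0$. Put $\varphi(t)=\exp\int_0^t\beta$, $\mathsf T=\int_0^T\zeta^2/\varphi^2$ and $s=\mathsf T^{-1}\int_0^t\zeta^2/\varphi^2$. As in Azze and D'Auria (2025), we use the representation
$$X_t=G(s,Y_s),\qquad G(s,y)=a_0(s)+a_1(s)y,\qquad s\in[0,1].\tag{2}$$
Here $Y$ is a standard BM under the unconditioned measure $\mathbb P$, and $a_0(s)=\mathbb EX_t$ and $a_1(s)=\varphi(t)\sqrt{\mathsf T}>0$ belong to $C^1[0,1]$.

Write $S=(0,1)\times\mathbb R$. Let $\phi_r$ be the $N(0,r)$ density and $P_r$ the convolution with it. Let $\mathbb P_{s,y}$ be the law of a BM started at $(s,y)$, and $\mathbb P^z_{s,y}$ that of the bridge from $(s,y)$ to $(1,z)$. Stopping times are defined on the canonical path space.

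### 2.2 Priors and the optimal stopping problem

A *tilt* on $(s_0,1)$ is a nonzero positive measure $\rho$ for which
$$\psi(s,y)=\int\phi_{1-s}(z-y)\,\rho(dz)$$
is finite on $(s_0,1)\times\mathbb R$. It defines the posteriors and the randomized bridges
$$\nu_{s,y}(dz)=\frac{\phi_{1-s}(z-y)\rho(dz)}{\psi(s,y)},\qquad \mathbb P^\rho_{s,y}=\int\mathbb P^z_{s,y}\,\nu_{s,y}(dz).\tag{3}$$
Up to any time $r<1$, the law $\mathbb P^\rho_{s,y}$ has density $\psi(r,Y_r)/\psi(s,y)$ with respect to $\mathbb P_{s,y}$. Multiplying $\rho$ by a constant does not change (3).

A *prior* is a probability law $\nu$ for $Y_1$ with finite mean. Its tilt is $\rho=\nu/\phi_1$, with $s_0=0$. Other tilts may be regarded as improper priors. The OSP is
$$W(s,y)=\sup_{s\le\tau\le1}\mathbb E^\rho_{s,y}\,G(\tau,Y_\tau).\tag{4}$$
We also use (3) and (4) at $s=0$ wherever the posterior exists and has finite mean. When $G(s,y)=y$, we allow negative times as well. Set
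$$u=\psi\,(W-G),\qquad f=(a_0'+a_1'y)\psi+a_1\partial_y\psi,\tag{5}$$
so that $f/\psi$ is the drift of $G(s,Y_s)$. The continuation, stopping and *strict* stopping regions are
$$\mathcal C=\{u>0\},\qquad\mathcal D=\{u=0\},\qquad\mathcal D^\circ=\operatorname{int}\mathcal D\cap\{f<0\}.$$
Note that $f\le0$ on $\mathcal D$. For a time–space set $A$, let $\tau_A$ be its first entry time, capped at $1$.

The function $W$ is continuous by Lemma 1 in the Appendix. By the general theory (Peskir and Shiryaev, 2006, Section 2), $\tau_{\mathcal D}$ is the smallest optimal time, and $W(s,Y_s)$ is a supermartingale that is a martingale up to any optimal time. Its drift is strictly negative in the open set $\mathcal D^\circ$, so every optimal $\tau$ satisfies $\tau_{\mathcal D}\le\tau\le\tau_{\mathcal D^\circ}$. This also holds $\mathbb P$-a.s., since the measures are equivalent before time $1$.

Closed sets converge in the sense of Kuratowski. Thus $A_n\to A$ in an open set $U$ if every point of $A\cap U$ is a limit of points of $A_n$, and every cluster point in $U$ of points of $A_n$ lies in $A$. The relatively closed subsets of $U$ form a compact metrizable space for this convergence (Beer, 1993, Chapter 5).

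**Proposition 1 (Processes of Brownian type).** *Let $v(t)=\int_0^t\zeta^2$. The following are equivalent.*

1. *There are constants $c,d$ with $1+cv(T)>0$ such that $\alpha(t)+\beta(t)x=\zeta^2(t)\,(d+cx)/(1+cv(t))$.*
2. *The functions $a_0'/a_1^2$ and $a_1'/a_1^2$ are constant.*
3. *$X$ has the same bridges as $x_0+B_{v(t)}$.*
4. *$f\equiv0$ on $S$ for some tilt on $(0,1)$.*

*We then say that $X$ is of Brownian type.*

*Proof.* Condition 1 says that $\varphi(t)$ and $\mathbb EX_t$ are affine functions of $v(t)$. Since $dv=a_1^2\,ds$, it is equivalent to 2. Under 1, $X$ is the Doob transform of $x_0+B_v$ by
$$(1+cv)^{-1/2}\exp\frac{cx^2+2dx-d^2v}{2(1+cv)},$$
which gives 3. Under 3, the prior for which $X_T\sim N(x_0,v(T))$ makes $X$ a martingale, which gives 4.

Under 4, $\mu=\partial_y\psi/\psi$ equals $p(s)+q(s)y$, where $p=-a_0'/a_1$ and $q=-a_1'/a_1$. The equation $\partial_s\mu+\mu\,\partial_y\mu+\frac12\partial_{yy}\mu=0$ yields $p'+pq=q'+q^2=0$. Hence $p/a_1$ and $q/a_1$ are constant, which is 2. ∎

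With constant coefficients, $X$ is of Brownian type exactly when $\beta=0$. The original clock is not needed again, and from now on $t$ denotes the remaining time $1-s$.

### 2.3 Stability of the regions

Fix $(s,y)$ and $\delta>0$ with $s+\delta^2<1$. Let $Q=[s,s+\delta^2]\times[y-\delta,y+\delta]$ and $\sigma=(s+\delta^2)\wedge\inf\{r\ge s:|Y_r-y|=\delta\}$. For a stopping time $\tau\ge s$, put $m=\mathbb E_{s,y}[\tau\wedge\sigma-s]$. Since $(Y_\sigma-y)^2+\sigma-s\ge\delta^2$, Wald's identity gives
$$\mathbb P_{s,y}(\tau\ge\sigma)\le2m/\delta^2.\tag{6}$$
Apply Itô's formula up to $\tau\wedge\sigma$, and bound the further gain on $\{\tau\ge\sigma\}$ by $(W-G)(\sigma,Y_\sigma)$. This gives
$$\psi(s,y)\,\mathbb E^\rho_{s,y}[G(\tau,Y_\tau)-G(s,y)]\le m\Big(\max_Qf+2\delta^{-2}\max_Qu\Big).\tag{7}$$
This is a probabilistic form of the non-degeneracy estimate for obstacle problems (Caffarelli, 1977).

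**Proposition 2 (Persistence of the regions).** *Suppose that the pairs $(u_n,f_n)$ of a sequence of OSPs converge locally uniformly to a pair of functions $(\bar u,\bar f)$. Then each compact subset of $\{\bar u>0\}$ lies in $\mathcal C_n$ for large $n$. Each compact subset of $\operatorname{int}\{\bar u=0\}\cap\{\bar f<0\}$ lies in $\mathcal D_n^\circ$ for large $n$.*

*Proof.* The first claim is immediate. For the second, take a compact neighbourhood of the given set within $\operatorname{int}\{\bar u=0\}\cap\{\bar f<0\}$. Choose $\delta$ so small that the boxes $Q$ of its points stay in a compact part of the same open set. For large $n$, the right side of (7) is nonpositive at all these points. ∎

By Lemma 1, the proposition applies whenever $\psi_n\to\psi$ locally uniformly and the coefficients of the gains converge in $C^1$.

## 3 The Brownian case

Until Theorem 1 we take $G(s,y)=y$, and we write functions in the coordinates $(t,y)$.

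### 3.1 A linear reformulation

Let the tilt have a locally Lipschitz density $\varrho$, and let $h=-\varrho'$ grow at most exponentially. Itô's formula gives $\mathbb E_{s,y}[(Y_\tau-y)\varrho(Y_1)]=\mathbb E_{s,y}[(\tau-s)\varrho'(Y_1)]$. Therefore
$$f=-P_th,\qquad u=V^h-tP_th,\qquad V^h(t,y):=\sup_{\tau\le t}\mathbb E\big[(t-\tau)P_{t-\tau}h(y+B_\tau)\big].\tag{8}$$
The last expectation equals $\mathbb E[(t-\tau)h(y+B_t)]$, so
$$|V^h-V^{\tilde h}|\le tP_t|h-\tilde h|.\tag{9}$$
Every $h\in C_c^\infty(\mathbb R)$ arises in this way, from $\varrho(z)=\kappa+\int_z^\infty h$ with any $\kappa>\|h\|_1$. The pair $(u^h,f^h)$ does not depend on $\kappa$. For $h^\Lambda(z)=e^{\Lambda z}h(z)$, the Cameron–Martin formula gives
$$(u^{h^\Lambda},f^{h^\Lambda})(t,y)=e^{\Lambda y+\Lambda^2t/2}\,(u^h,f^h)(t,y+\Lambda t).\tag{10}$$

The construction has three steps. A rapid oscillation of $h$ creates a constant reward for waiting until the horizon. Distant bumps that barely exceed this reward then create tiny stopping islands. Finally, the shear (10) moves the islands to prescribed places and stretches them in space.

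**Proposition 3 (Oscillations create a terminal reward).** *Let $\theta$ be smooth and bounded, and put $\Theta=tP_t\theta$ and*
$$\bar V(t,x)=\sup_{\tau\le t}\mathbb E\max\{1,\Theta(t-\tau,x+B_\tau)\}.$$
*There are $h_k\in C_c^\infty(\mathbb R)$ with $V^{h_k}\to\bar V$ and $P_th_k\to P_t\theta$, locally uniformly on $\{t>0\}$.*

*Proof.* Let $V=V^{\cos}\ge0$. Its stopping reward is $te^{-t/2}\cos x$. Hence, for $t\ge r\ge2$,
$$P_{t-r}V(r,\cdot)\le V(t,\cdot)\le P_{t-r}V(r,\cdot)+re^{-r/2}.$$
The function $V(r,\cdot)$ is periodic with positive mean, and $P_{t-r}V(r,\cdot)$ converges uniformly to that mean. It follows that $V(t,\cdot)$ converges uniformly to a constant $c_*\in(0,\infty)$ as $t\to\infty$.

Put $\omega_k(z)=k^2\cos(kz)/c_*$. By scaling, $V^{\omega_k}(t,x)=V(k^2t,kx)/c_*$. So $V^{\omega_k}\to1$ and $tP_t\omega_k\to0$ uniformly on $\{t\ge r\}$, for each $r>0$.

Take $r$ with $r\|\theta\|_\infty\le1$. On $\{t\ge r\}$, $\bar V$ is the value of the problem with stopping reward $\Theta$ and terminal reward $1$ at remaining time $r$. By dynamic programming, $V^{\theta+\omega_k}$ is the value of the same problem with rewards $\Theta+tP_t\omega_k$ and $V^{\theta+\omega_k}(r,\cdot)$. By (9), the last function is uniformly within $r\|\theta\|_\infty+o(1)$ of $1$. Letting $k\to\infty$ and then $r\to0$ shows that $V^{\theta+\omega_k}\to\bar V$.

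Finally, let $h_k=\chi_k(\theta+\omega_k)$, where $\chi_k\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ on $[-k,k]$. Then $P_t|h_k-\theta-\omega_k|\to0$ locally uniformly, and (9) concludes the proof. ∎

### 3.2 Prescribing the stopping region

A *pattern* consists of a compact set $K\subset[0,1)\times\mathbb R$, numbers $\ell,\eta>0$, and finitely many points $(s_i,y_i)\in S$ with distinct times $s_i$. Put $R_i=(s_i-\eta,s_i+\eta)\times(y_i-5\ell,y_i+5\ell)$. An OSP *realizes* the pattern if:

- $K\setminus\bigcup_iR_i\subset\mathcal C$;
- each $R_i\cap\mathcal D^\circ$ contains a *gate*, that is, the graph of a continuous function on a compact time interval that takes both values $y_i\pm\ell/3$.

**Proposition 4 (Realization of patterns).** *Every pattern is realized by (8) for some $h\in C_c^\infty(\mathbb R)$, and also by some finitely supported prior.*

*Proof.* The function
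$$\Phi(t,x)=t\Big(\frac3{2t+1}\Big)^{3/2}\Big(1-\frac{2x^2}{2t+1}\Big)e^{-x^2/(2t+1)}$$
is a constant multiple of $t\,\phi''_{t+1/2}(x)$. On $[0,\infty)\times\mathbb R$ it vanishes at infinity and attains its maximum only at $(1,0)$. Its second-order Taylor polynomial there is $1-(t-1)^2/6-x^2$.

For large $\Lambda$, put $t_i=1-s_i$, $\delta=\ell/\Lambda$, $z_i=y_i-\frac32\ell+\Lambda t_i$, and
$$\Theta(t,x)=\sum_i\Big(1+\frac{\delta^2}{t_i^2}\Big)\,\Phi\Big(\frac t{t_i},\frac{x-z_i}{\sqrt{t_i}}\Big).$$
Then $\Theta=tP_t\theta$ for a smooth bounded $\theta$. With $\bar V$ as in Proposition 3, set $\bar u=\bar V-\Theta$ and $\bar f=-\Theta/t$.

*Step 1: where $\bar u$ is positive.* The $t_i$ are distinct, so the $z_i$ are separated by distances of order $\Lambda$. For $t\le1$, all summands except the one with $z_i$ nearest to $x$ are therefore $O(e^{-c\Lambda^2})$, together with two derivatives. In the variables $t=t_i+\delta p$, $x=z_i+\delta q$, we obtain
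$$\delta^{-2}(\Theta-1)\longrightarrow\frac{1-p^2/6}{t_i^2}-\frac{q^2}{t_i}\quad\text{in }C^2_{\rm loc}\text{ as }\Lambda\to\infty.\tag{11}$$
The maximum of $\Phi$ is unique and non-degenerate, so $\Theta\ge1$ forces $(p,q)$ to be bounded for the nearest $z_i$. By (11), for large $\Lambda$ the set $\{\Theta\ge1,\ t\le1\}$ is contained in the union of the boxes
$$E_i=\{|p|\le5/2,\ |q|\le2/\sqrt{t_i}\}.$$
Since $\bar V\ge1$, we have $\bar u>0$ on $\{0<t\le1\}$ outside these boxes.

*Step 2: where $\bar u$ vanishes.* Let $J$ be a bounded solution of $\partial_tJ=\frac12\partial_{xx}J$ on $\{t\ge0\}$. Optional sampling gives the following criterion. If $\Theta(t,x)>1$ and $(t,x)$ maximizes $\max\{1,\Theta\}+J$ over $[0,t]\times\mathbb R$, then $\bar u(t,x)=0$.

Fix $i$ and take $J=-\sum_{j\ne i}\phi_{t+1}(x-z_j)$. On the other boxes, $-J$ is bounded below by a positive constant, while $\Theta\le1+O(\delta^2)$. On $E_i$, the function $J$ is exponentially small in $C^2$. By (11), the following hold for large $\Lambda$.

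- (a) $\max\{1,\Theta\}+J\le1$ on $\{t\le1\}\setminus E_i$.
- (b) $\partial_t(\Theta+J)>0$ and $\partial_{xx}(\Theta+J)<0$ on $E_i\cap\{p\le-1/2\}$.
- (c) For $p\in[-2,-1]$, the maximum of $\Theta+J$ over the section of $E_i$ exceeds $1$. It is attained at an interior point $\gamma_i(t)$, which depends continuously on $t$.

Since $J\le0$, each point $(t,\gamma_i(t))$ satisfies the criterion.

Now keep $\Lambda$ fixed and let $(t',x')$ be close to the graph of $\gamma_i$. Add $\lambda e^{-t/2}\sin(x-z_i)$ to $J$, with $\lambda$ chosen so that $\partial_x(\Theta+J)(t',x')=0$. As $(t',x')$ approaches the graph, $\lambda\to0$. So (b) persists, the bound in (a) becomes $1+|\lambda|$, and $(\Theta+J)(t',x')>1+|\lambda|$. The criterion therefore applies at $(t',x')$ as well. Hence the graph of $\gamma_i$ lies in $\operatorname{int}\{\bar u=0\}\cap\{\bar f<0\}$.

*Step 3: the shear.* Put $y=x-\Lambda t$. On $E_i$,
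$$y-y_i=-\tfrac32\ell-\ell p+\delta q.$$
For large $\Lambda$, the image of $E_i$ lies in $R_i$. Along the graph of $\gamma_i$, the quantity $y-y_i$ runs from $\ell/2+O(\delta)$ to $-\ell/2+O(\delta)$.

Fix such a $\Lambda$. By Proposition 3, $(u^{h_k},f^{h_k})\to(\bar u,\bar f)$. By Proposition 2 and (10), the function $h=h_k^\Lambda$ realizes the pattern for large $k$.

Finally, let $\varrho$ be a bounded tilt density associated with this $h$. For the tilts $n^{-1}\sum_{|j|\le n^2}\varrho(j/n)\delta_{j/n}$ we have $\psi_n\to\psi$ locally uniformly on $(-1,1)\times\mathbb R$. By Proposition 2, they realize the pattern for large $n$. ∎

**Theorem 1 (Every closed set is a limit of stopping regions).** *Let $X$ be of Brownian type and let $A$ be relatively closed in $[0,1)\times\mathbb R$. There are finitely supported priors $\nu_n$ such that $\mathcal D_n\to A$ in $S$, and such that any choice of optimal times $\tau_n$ satisfies $\tau_n\to\tau_A$ $\mathbb P$-a.s.*

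*If $G(s,y)=y$, the priors may instead be given densities $e^{g_n}\phi_1$, where $g_n$ and each of its derivatives tend to zero uniformly.*

*Proof.* By Proposition 1, a change of time–space coordinates and an equivalent change of the unconditioned measure reduce the problem to $G(s,y)=y$.

Let $\ell=1/n$ and $K=[0,1-1/n]\times[-n,n]$. Choose $\eta\le1/n$ such that, with probability at least $1-2^{-n}$, the path $Y$ oscillates by less than $\ell/6$ on every time interval of length $2\eta$. Choose finitely many points $(s_i,y_i)\in S$ with distinct times, so that each point of $A\cap K$ is within $\eta$ in time and $\ell/6$ in space of one of them, and conversely. Call this pattern $\Pi_n(A)$, and let $\nu_n$ realize it.

Every point of $A\cap K$ is within $O(1/n)$ of $\mathcal D_n$, and every point of $\mathcal D_n\cap K$ is within $O(1/n)$ of $A$. Hence $\mathcal D_n\to A$.

If $r<\tau_A$, the graph of $Y$ on $[0,r]$ is at a positive distance from $A$, so it misses $\mathcal D_n$ for large $n$. Thus $\liminf\tau_n\ge\tau_A$.

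Suppose that $\tau_A<1$. By the Borel–Cantelli lemma, for large $n$ there is an $i$ with $|s_i-\tau_A|\le\eta$ and $|Y_s-y_i|<\ell/3$ whenever $|s-s_i|<\eta$. By the intermediate value theorem, the path meets the gate in $R_i$. So $\tau_n\le\tau_{\mathcal D_n^\circ}\le\tau_A+2\eta$.

For the last claim, use the tilt density $\kappa_n+\int_z^\infty h_n$ and let $\kappa_n$ grow fast enough. ∎

Azze and D'Auria (2025) denote by $SLC_{\gamma^2}$ the densities that are log-concave relative to $\phi_{\gamma^2}$. For BM, their Corollary 2 shows that priors in $SLC_1$ have a single take-profit boundary. By Theorem 1, the priors in $SLC_{\gamma^2}$ approximate every closed set as soon as $\gamma^2>1$.

**Remark 1.** Passing to a limit is necessary. Let $G(s,y)=y$ and suppose that $\tau=\tau_{\mathcal D}$ is bounded away from $1$. The drift $\mu=\partial_y\psi/\psi$ is a martingale under $\mathbb P^\rho_{0,0}$ and is nonpositive on $\mathcal D$. Hence $\mathbb E^\rho_{0,0}Y_\tau=\mathbb E^\rho_{0,0}[\tau\mu(\tau,Y_\tau)]\le0$, which forces $\tau=0$. For instance, no prior gives $\tau_{\mathcal D}\equiv1/2$.

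## 4 Limits for a general Gauss–Markov process

We return to an arbitrary gain (2). The next proposition gives tests for stopping and for continuing whose constants do not depend on the prior.

**Proposition 5 (Distant posterior mass determines the action).** *Let $K\subset[0,1)\times\mathbb R$ be compact and let $\varepsilon>0$. There is an $M$ such that, for all $(s,y)\in K$ and all tilts with $\psi(s,\cdot)$ finite:*

1. *if $\nu_{s,y+\varepsilon}((-\infty,-M])\ge1/3$, then $(s,y)\in\mathcal D$;*
2. *if $\nu_{s,y-\varepsilon}([M,\infty))\ge1/3$, then $(s,y)\in\mathcal C$.*

*Proof.* The positive constants $c,C$ below depend only on $K$ and $G$. For a stopping time $\tau\in[s,1]$, put
$$L(z)=\mathbb E^z_{s,y}[\tau-s],\qquad R(z)=\mathbb E^z_{s,y}[G(\tau,Y_\tau)]-G(s,y).$$
Choose $\delta_K\le1$ with $2\delta_K^2\le1-s$ on $K$, and use the box of Section 2.3 with $\delta=\delta_K/(1+|z|)$. Up to time $\sigma$, the densities of $\mathbb P^z_{s,y}$ and $\mathbb P^0_{s,y}$ with respect to $\mathbb P_{s,y}$ lie in $[c,C]$. Also $\tau\wedge\sigma\le\tau\le\tau\wedge\sigma+\mathbf 1_{\{\tau\ge\sigma\}}$. By (6), both $L(z)$ and $L(0)$ lie in $[cm,Cm/\delta^2]$. Thus
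$$c(1+|z|)^{-2}L(0)\le L(z)\le C(1+|z|)^2L(0).$$

Inequality (7), for the Dirac tilt at $0$ and $\delta=\delta_K$, gives $R(0)\le CL(0)$ for every stopping time. Adding $z(r-s)/(1-s)$ to the path at time $r$ carries $\mathbb P^0_{s,y}$ to $\mathbb P^z_{s,y}$ and preserves the filtration. Applying the last bound to the transported stopping time, we get
$$R(z)\le CL(z)+\frac z{1-s}\,\mathbb E^z_{s,y}[a_1(\tau)(\tau-s)].$$
Since $c\le a_1\le C$, there is an $M_0$, depending only on $K$ and $G$, such that
$$R(z)\le w(z)L(0),\qquad w(z)=\begin{cases}-c/|z|,&z\le-M_0,\\ C(1+|z|)^3,&z>-M_0.\end{cases}\tag{12}$$
Consequently, $(s,y)\in\mathcal D$ whenever $\int w\,d\nu_{s,y}\le0$.

Put $\lambda=\varepsilon/(1-s)$, so that $\nu_{s,y}\propto e^{-\lambda z}\nu_{s,y+\varepsilon}$. Uniformly on $K$, the function $w(z)e^{-\lambda z}$ is bounded above and tends to $-\infty$ as $z\to-\infty$. This proves 1.

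Likewise, $\nu_{s,y}\propto e^{\lambda z}\nu_{s,y-\varepsilon}$. The function $(G(1,z)-G(s,y))e^{\lambda z}$ is bounded below and tends to $+\infty$ as $z\to\infty$. Under the hypothesis of 2 with $M$ large, waiting until time $1$ is therefore strictly better than stopping. ∎

**Theorem 2 (Limits along sequences of priors).** *Let $X$ be any GMP. Every sequence of priors has a subsequence for which there are a time $s_0\in[0,1]$, an upper semicontinuous $b:(0,s_0)\to[-\infty,\infty]$ and, if $s_0<1$, a tilt $\rho$ on $(s_0,1)$ such that:*

1. *$\mathcal D_n\to\{(s,y):y\le b(s)\}$ in $(0,s_0)\times\mathbb R$;*
2. *after multiplying the tilts by constants, $\psi_n\to\psi$ and $W_n\to W$ locally uniformly in $(s_0,1)\times\mathbb R$.*

*Conversely, every such triple $(s_0,b,\rho)$ arises from some sequence of priors.*

*Proof.* For $s<s'$ we have $\nu_{s',y'}\propto k\,\nu_{s,y}$, where $k(z)=\phi_{1-s'}(z-y')/\phi_{1-s}(z-y)$. This function is positive, vanishes at infinity, and depends continuously on the parameters in the supremum norm.

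Pass to a subsequence along which $\nu^n_{r,0}$ converges vaguely to a measure $\pi_r$, for every rational $r\in(0,1)$. Let $s_0=\inf\{r:\pi_r\ne0\}\wedge1$.

If $\pi_r\neq0$, then, with $k$ the ratio for $(r,0)$ and $(s,y)$,
$$\frac{\psi_n(s,y)}{\psi_n(r,0)}=\int k\,d\nu^n_{r,0}\longrightarrow\int k\,d\pi_r>0$$
locally uniformly on $(r,1)\times\mathbb R$. The limit is the function $\psi$ of the tilt $\pi_r/\phi_{1-r}$. Normalize by $\psi_n(s_1,0)=1$ for a fixed $s_1\in(s_0,1)$. The tilts then converge vaguely to a measure $\rho$ that does not depend on $r$. Taking $r$ close to $s_0$ and using Lemma 1 proves 2.

Let $K\subset(0,s_0)\times\mathbb R$ be compact, and take a rational $r<s_0$ later than all times in $K$. For each $M$ and $(s,y)\in K$, the bounds on $k$ give
$$\nu^n_{s,y}([-M,M])\le C_{K,M}\,\nu^n_{r,0}([-M,M])\longrightarrow0.$$
Given $\varepsilon>0$, take $M$ from Proposition 5 with $\varepsilon/2$. For large $n$, the posterior $\nu^n_{s,y-\varepsilon/2}$ gives mass at most $1/3$ to $[-M,M]$, for all $(s,y)\in K$. If also $(s,y)\in\mathcal D_n$, it gives mass less than $1/3$ to $[M,\infty)$, and hence at least $1/3$ to $(-\infty,-M]$. Posteriors increase stochastically with $y$, so for large $n$
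$$(s,y)\in\mathcal D_n\cap K,\quad(s,y')\in K,\quad y'\le y-\varepsilon\quad\Longrightarrow\quad(s,y')\in\mathcal D_n.\tag{13}$$
Along a further subsequence, $\mathcal D_n$ converges to a closed set in $(0,s_0)\times\mathbb R$. By (13) this set is a hypograph, which proves 1.

For the converse, first let $b$ be continuous and piecewise linear on $[0,1]$. Write $2b(s)=A_-(t)-A_+(t)$, where each $A_\pm(t)=\max_j(q_j^\pm+p_j^\pm t)$ is a maximum of finitely many affine functions. Define
$$\rho_\Lambda=\rho|_{[-\sqrt\Lambda,\sqrt\Lambda]}+\sum_{\pm,j}\exp\Big\{\pm(\Lambda+p_j^\pm)z+\Lambda q_j^\pm-\tfrac12\Lambda^2(1-s_0)\Big\}\,dz,$$
omitting the first term if $s_0=1$. This is a multiple of the tilt of a prior. The term $(\pm,j)$ contributes to $\psi_\Lambda$ the amount
$$\exp\Big\{\tfrac12\Lambda^2(s_0-s)+\Lambda(\pm y+q_j^\pm+p_j^\pm t)+O(1)\Big\},$$
and it contributes to the posterior a component $N(y\pm(\Lambda+p_j^\pm)t,\,t)$.

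For $s>s_0$ these amounts vanish as $\Lambda\to\infty$, so 2 holds. For $s<s_0$ they dominate the contribution of the first term, which is at most $e^{O(\Lambda)}$ because $\rho$ integrates a Gaussian function. The negative components dominate exponentially where $y<b(s)$, and the positive ones where $y>b(s)$. By Proposition 5, compact subsets of $\{0\le s<s_0,\ y<b(s)\}$ eventually lie in $\mathcal D_\Lambda$, and compact subsets of $\{0\le s<s_0,\ y>b(s)\}$ eventually lie in $\mathcal C_\Lambda$. This gives 1.

Every closed hypograph is a limit of hypographs of piecewise linear functions, as one sees by truncation and monotone approximation. A diagonal argument completes the proof. ∎

**Corollary 1 (A single boundary can have any shape).** *Let $b:[0,1]\to\mathbb R$ be continuous.*

1. *For every GMP there are priors such that, within $[0,1)\times\mathbb R$, compact subsets of $\{y<b(s)\}$ eventually lie in $\mathcal D_n$, and compact subsets of $\{y>b(s)\}$ eventually lie in $\mathcal C_n$. If $b(0)<0$, then $\tau_{\mathcal D_n}\to\tau_{\{y\le b(s)\}}$ $\mathbb P$-a.s.*
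2. *For $G(s,y)=y$ there are priors in $SLC_1$ whose take-profit boundaries converge to $b$ locally uniformly on $(0,1)$.*

*Proof.* For 1, use the preceding construction with $s_0=1$ and approximate $b$ uniformly. The entry times converge because a BM passes strictly beyond a continuous boundary immediately after first reaching it (Ekström and Janson, 2016, Lemma 6.2).

For 2, fix $\varepsilon>0$ and apply the construction to $-b$. We obtain a tilt density $\varrho$ that is a positive sum of exponentials. Over $[\varepsilon,1-\varepsilon]$, the graph of $-b+\varepsilon$ lies in its continuation region. The graph of $-b-\varepsilon$ lies in its strict stopping region, since the posterior mean there is large and negative.

As $\varrho$ is convex, $\varrho_N(z)=(N-\varrho(-z))^+$ is log-concave. By (8) and (9), its pair $(u_N,f_N)(s,y)$ converges locally uniformly to $(u,f)(s,-y)$ as $N\to\infty$. The corresponding prior is in $SLC_1$, so its stopping region has the form $\{y\ge b_N(s)\}$. By Proposition 2, $|b_N-b|\le\varepsilon$ on $[\varepsilon,1-\varepsilon]$ for large $N$. ∎

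## 5 The dichotomy

Let $\mathcal L$ be the set of laws of $(\tau,Y_\tau)$ under $\mathbb P$, where $\tau\le1$ is a stopping time that may also use an independent uniform variable. We give $\mathcal L$ the weak topology. Let $\mathcal O\subset\mathcal L$ consist of the laws obtained from $\tau_{\mathcal D}$ as the prior varies.

A *three-date take-profit rule* is the entry time of $\bigcup_{j=0}^2\{r_j\}\times[c_j,\infty)$, where $0<r_0<r_1<r_2<1$ and $c_j\in\mathbb R$.

**Theorem 3 (Dense or nowhere dense).** *For any GMP, the following are equivalent.*

1. *$X$ is of Brownian type.*
2. *$\mathcal O$ is dense in $\mathcal L$.*
3. *The closure of $\mathcal O$ contains a law whose support contains $S$.*
4. *The closure of $\mathcal O$ contains the law of every three-date take-profit rule.*

*If these conditions fail, $\mathcal O$ is nowhere dense in $\mathcal L$. If the coefficients in (1) are constant and $\beta\ne0$, the closure of $\mathcal O$ contains the law of no three-date take-profit rule.*

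*Proof.* Theorem 1 and Lemma 2 in the Appendix show that 1 implies 2. Condition 2 implies 4, and it implies 3 by considering an independent uniform time.

For the converses, let $\Gamma_n\in\mathcal O$ converge to $\Gamma$, and pass to a subsequence as in Theorem 2. We use two facts.

- (a) Each point of $S\cap\operatorname{supp}\Gamma$ is a limit of points of $\mathcal D_n$. Hence $W=G$ at such points when $s>s_0$.
- (b) If $\operatorname{supp}\Gamma$ contains a half-line $\{r\}\times[c,\infty)$ with $r>0$, and $\Gamma(\tau>r)>0$, then $s_0\le r$.

Fact (a) holds because $\Gamma_n|_S$ is carried by $\mathcal D_n$. For (b), suppose that $r<s_0$. By (a) and (13), for every large $R$ there are times $r_n\to r$ with $\{r_n\}\times[-R,R]\subset\mathcal D_n$ for large $n$. Then $\Gamma(\tau>r)\le\mathbb P(\sup|Y|>R)$ for all large $R$, a contradiction.

*3 implies 1.* By (b), $s_0=0$. By (a), $u\equiv0$ on $S$, so $f\le0$. Suppose that $f<0$ somewhere. By Proposition 2, a fixed closed disc then lies in $\mathcal D_n$ for large $n$. The first entry into $\mathcal D_n$ cannot occur in the interior of this disc, so $\Gamma$ gives that interior no mass. This contradicts the assumption on the support. Hence $f\equiv0$, and Proposition 1 applies.

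*4 implies 1.* Let $\Gamma$ be the law of a three-date rule, and put $r_3=1$. By (b), $s_0\le r_0$. Fix $j\in\{1,2\}$ and $r\in(r_j,r_{j+1})$. We claim that for some $y$
$$W(r,y)=\mathbb E^\rho_{r,y}\,W(r_{j+1},Y_{r_{j+1}}),\tag{14}$$
where $W(1,\cdot)=G(1,\cdot)$.

The law $\Gamma$ has no mass at times in $(r_j,r_{j+1})$. So there are $r'_n\uparrow r_{j+1}$ with $\mathbb P(r\le\tau_{\mathcal D_n}\le r_n')\to0$, while $\liminf\mathbb P(\tau_{\mathcal D_n}>r)>0$. Let $\sigma_n$ be the first entry into $\mathcal D_n$ from time $r$ on. The Markov property provides a bounded sequence $y_n$ with $\mathbb P_{r,y_n}(\sigma_n\le r'_n)\to0$. We may assume that $y_n\to y$.

Fix $r'\in(r,r_{j+1})$. By Lemma 1, also $\mathbb P^{\rho_n}_{r,y_n}(\sigma_n\le r')\to0$. Moreover, $G(\sigma_n,Y_{\sigma_n})$ and $W_n(r',Y_{r'})$ are bounded in $L^2$ under these measures. We may therefore pass to the limit in
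$$W_n(r,y_n)=\mathbb E^{\rho_n}_{r,y_n}W_n(\sigma_n\wedge r',Y_{\sigma_n\wedge r'})$$
and obtain $W(r,y)=\mathbb E^\rho_{r,y}W(r',Y_{r'})$. Letting $r'\uparrow r_{j+1}$ proves (14).

Let $H(s,y)=\mathbb E^\rho_{s,y}G(1,Y_1)$. The process $(W-H)(s,Y_s)$ is a nonnegative supermartingale, and the transition densities before time $1$ are positive. So if $W-H$ vanishes at one point, it vanishes everywhere at all later times. Using (14) with $j=2$ and letting $r\downarrow r_2$, we get $W=H$ for $s\ge r_2$. The same argument with $j=1$ then gives $W=H$ for $s\ge r_1$.

By (a), $H(r_j,\cdot)=G(r_j,\cdot)$ on a half-line for $j=1,2$. By analyticity this holds on $\mathbb R$. The posterior mean at time $r_j$ is thus affine in $y$ with positive slope, so the logarithmic Laplace transform of $\nu_{r_j,0}$ is quadratic. Hence $\rho\propto e^{-kz^2/2+lz}dz$ for some constants $k,l$, and the posterior mean is $(y+lt)/(1+kt)$. Comparing coefficients gives
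$$\frac{a_1(1)}{a_1(r)}=1+k(1-r),\qquad\frac{a_0(r)-a_0(1)}{a_1(r)}=l(1-r),\qquad r\in\{r_1,r_2\}.\tag{15}$$
Each date determines $k$ and $l$. Under 4 the two dates are arbitrary, so (15) holds on $(0,1)$ with fixed constants. Differentiating gives $a_1'/a_1^2=k/a_1(1)$ and $a_0'/a_1^2=-l/a_1(1)$. So $X$ is of Brownian type.

*The last two claims.* Any law in $\mathcal L$ is a limit of its mixtures with the law of an independent uniform time and the corresponding position. If 3 fails, none of these mixtures is in the closure of $\mathcal O$, so that closure has empty interior.

For constant coefficients with $\beta\ne0$, the function $1/a_1^2$ is affine and nonconstant. Then $1/a_1$ is strictly concave, and the first identity in (15) cannot hold at two dates. ∎

**Remark 2.** The proof shows that $W_n-G\to0$ on $S$ whenever the limit law has full support. Such rules are therefore approached only as the premium for waiting vanishes. For BM and the smooth priors of Theorem 1, the conditioned laws converge to $\mathbb P$ in total variation, so density also holds when each rule is evaluated under its own prior. Theorem 2 identifies the limiting value function after $s_0$. It does not say how ties in the limiting problem are broken.

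## 6 Generic priors near the horizon

The obstruction in Theorem 3 disappears at small scales. Fix $z^*\in\mathbb R$, and for $\lambda\in(0,1]$ define the magnified stopping region
$$\mathcal D^\lambda=\{(s,y)\in S:(1-\lambda^2(1-s),\,z^*+\lambda y)\in\mathcal D\}.$$
The priors form a complete metric space under the Wasserstein-1 distance.

**Theorem 4 (A generic stopping region is universal).** *For any GMP and any $z^*$, there is a dense $G_\delta$ set of priors with the following property. For every relatively closed $A\subset S$, there are $\lambda_n\to0$ such that $\mathcal D^{\lambda_n}\to A$ in $S$.*

*Proof.* By Brownian scaling, $\mathcal D^\lambda$ is the stopping region for the image $\rho^\lambda$ of $\rho$ under $z\mapsto(z-z^*)/\lambda$, with the gain
$$G^\lambda(s,y)=\frac{G(1-\lambda^2(1-s),\,z^*+\lambda y)-G(1,z^*)}{\lambda a_1(1)}.$$
As $\lambda\to0$, the coefficients of $G^\lambda$ converge in $C^1$ to those of the gain $y$.

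Given $A$ and $n$, take the pattern $\Pi_n(\bar A)$ from the proof of Theorem 1, with its compact set cut down to $\{s\ge1/n\}$. Let $U(A,n)$ be the set of priors whose magnified problem realizes this pattern for some $\lambda<1/n$. Convergence of priors implies locally uniform convergence of $\psi$ on $S$. So $U(A,n)$ is open by Proposition 2.

To see that it is dense, let $\rho_*$ be a finitely supported tilt that realizes the pattern for the gain $y$. Let $\nu$ be a prior that vanishes near $z^*$, and let $\rho$ be its tilt. Such priors are dense. Add to $\rho$ the image of $\varepsilon\rho_*$ under $z\mapsto z^*+\lambda z$. After normalization, the resulting prior is within $O(\varepsilon)$ of $\nu$, uniformly in $\lambda$.

The magnified tilt is $\rho^\lambda+\varepsilon\rho_*$. By dominated convergence, the contribution of $\rho^\lambda$ to $\psi$ tends to zero locally uniformly as $\lambda\to0$. By Proposition 2, the new prior belongs to $U(A,n)$ for small $\lambda$.

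Intersect the sets $U(A,n)$ over $n\ge2$ and over a countable dense family of closed sets $A$. By Baire's theorem, the intersection is a dense $G_\delta$. For a prior in it, the cluster set of $\mathcal D^\lambda$ as $\lambda\to0$ is closed and contains that family. It therefore contains every closed set. ∎

## Appendix

**Lemma 1 (Convergence of value functions).** *Let $\rho_n,\rho$ be tilts on $(s_0,1)$ with $\psi_n\to\psi$ locally uniformly, and let the coefficients of $G_n$ converge in $C^1$ to those of $G$. Then $W$ is continuous, and $W_n\to W$ and $f_n\to f$ locally uniformly.*

*Moreover, let $(s_n,y_n)\to(s,y)\in(s_0,1)\times\mathbb R$, and consider $\omega_r=(Y_{s_n+(1-s_n)r}-y_n)/\sqrt{1-s_n}$ under $\mathbb P^{\rho_n}_{s_n,y_n}$. Then $\sup_{r\le1}|\omega_r|$ is bounded in $L^2$. For each $r<1$, the densities of $\omega|_{[0,r]}$ with respect to Wiener measure converge in $L^1$.*

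*Proof.* By interior estimates for the heat equation, all derivatives of $\psi_n$ converge locally uniformly, and hence so does $f_n$. The posterior second moment of $Y_1-y$ is $t+t^2\partial_{yy}\psi_n/\psi_n$, which is locally bounded uniformly in $n$. Since $\omega_r-r\omega_1$ is a standard Brownian bridge, the $L^2$ bound follows. The same decomposition shows that forcing a stop by the rescaled time $r$ changes the value by $O(\sqrt{1-r})$, uniformly in $n$.

The density of $\omega|_{[0,r]}$ is
$$\psi_n\big(s_n+(1-s_n)r,\ y_n+\sqrt{1-s_n}\,\omega_r\big)\big/\psi_n(s_n,y_n).$$
It converges pointwise, and so in $L^1$ by Scheffé's lemma. Together with the $L^2$ bound, this makes the expected payoffs converge uniformly over all stopping times bounded by $r$. Hence $W_n(s_n,y_n)\to W(s,y)$. This gives both the continuity of $W$ and the locally uniform convergence. ∎

The next lemma is the usual Markovian reduction and purification of a randomized rule. For related work, see Sokolov (2026).

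**Lemma 2 (Entry times are dense).** *The laws of $(\tau_A,Y_{\tau_A})$, with $A\subset S$ compact, are dense in $\mathcal L$.*

*Proof.* By rounding up, it suffices to treat a randomized time $\tau$ with values in $0<r_1<\dots<r_m=1$. Let $q_k(y)=\mathbb P(\tau=r_k\mid\tau\ge r_k,\,Y_{r_k}=y)$, with $q_m=1$. By induction and the Markov property, for bounded $g$,
$$\mathbb E[g(Y_\tau);\tau=r_k]=\mathbb E\Big[g(Y_{r_k})\,q_k(Y_{r_k})\prod_{j<k}(1-q_j(Y_{r_j}))\Big].$$
For $k<m$, choose finite unions $A_{k,n}$ of compact intervals whose indicators converge to $q_k$ weak-$*$ in $L^\infty(\mathbb R)$. Tensor products of bounded weak-$*$ convergent sequences converge weak-$*$, and $(Y_{r_1},\dots,Y_{r_m})$ has a density. So the laws associated with $\bigcup_{k<m}\{r_k\}\times A_{k,n}$ converge to that of $(\tau,Y_\tau)$. ∎
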